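\documentclass[letterpaper, 10pt, journal, onecolumn, final]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\unom}{u_{\mathrm{nom}}}
\newcommand{\usafe}{u_{\mathrm{safe}}}
\newcommand{\oprocend}{\unskip\hfill\hbox{$\square$}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\huge A Short Proof of the Distance Certificate\\
for Spatio-Temporal Gaussian Process Barriers}
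\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of the safety theorem of
Zarabini, Di Gregorio and Notarstefano for Gaussian Process (GP)
barriers built from point clouds. The theorem assumes that the
obstacles move at bounded speed and that each scan covers their whole
boundary up to a known error. It states that the calibrated barrier is
continuously differentiable and certifies a prescribed distance from
the boundary. If the associated quadratic program is feasible and the
closed loop is well posed, the certified set is also forward invariant.
The original proof bounds an average of squared distances through
Shannon entropy and transfers the bound to the barrier by Jensen's
inequality. We bypass that average and read the sign of the barrier
from two values of one convex function. Collision avoidance then follows
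from the intermediate value theorem. The proof has a single lemma, is
self-contained, and keeps the original hypotheses and constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

A robot in an unmapped environment must keep away from obstacles that
it knows only through measurements. Control Barrier Functions (CBFs)
reduce this requirement to an inequality on the input, once the safe
region is described by a differentiable, possibly time-varying,
function~\cite{ames,lindemann}. When that function is fitted to a point
cloud, one must prove that its sign reflects the distance to the true
obstacles.

Several constructions serve this purpose. Log-sum-exp formulas give
conservative smooth distances~\cite{madan} and merge multiple
constraints into one barrier~\cite{molnar}. Gaussian Processes (GPs)
have been used to build barriers from LiDAR data~\cite{keyumarsi,yin}.
For periodically updated measurements, Safari and Hoagg~\cite{safari}
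blend the barriers of recent scans, after inflating each one by the
distance that an obstacle can travel while the scan is stored.

Recently, Zarabini, Di Gregorio and Notarstefano~\cite{zdn} introduced
a GP barrier with a closed-form length scale. Their main
result~\cite[Thm.~1]{zdn} certifies a prescribed clearance under
bounded obstacle speed and complete boundary coverage. It also gives
forward invariance, provided that the safety Quadratic Program (QP) is
feasible and the closed loop is well posed. Their proof, the only one
we know of, rests on three lemmas. Its central estimate is that a
weighted average of $N$ squared distances exceeds the smallest one by at
most $(\log N)/\beta$, where $\beta$ is the decay rate of the weights.
This is obtained from an entropy identity and the maximum-entropy
bound, as is customary for exponential weights (see, e.g.,
\cite[Lemma~3]{hrw}). Jensen's inequality turns it into an envelope for
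the barrier, which is then inverted to recover a distance.

In this paper, we prove the same theorem, under the same assumptions,
without this chain of estimates. There are three simplifications.
First, and most importantly, we average \emph{exponentials} of the
squared distances instead of the squared distances themselves. At the
right exponent they cancel the decay of the weights, so the sum is
bounded term by term and $N$ enters only as the number of terms.
Convexity in the exponent then gives the sign of the barrier. Second,
one formula for the weights gives both their differentiability and the
only estimate on them that we need. Third, the intermediate value
theorem replaces the analysis of a first contact time.

The tools are classical. The formula for the weights is the product
form used for Shepard's interpolant~\cite{shepard,gordon,barnhill}. The
estimate drawn from it is the usual pointwise bound on softmax weights
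(see, e.g., \cite[Lemma~4.1]{rastegar}). The convexity step is a form of
the comparison between power means of opposite signs~\cite[Ch.~II]{hlp}.
The passage from single scans to their convex combination is as in
\cite[Prop.~5]{safari} and~\cite{zdn}, and the integration of the CBF
inequality is standard. The controller and the theorem are due
to~\cite{zdn}; our contribution is the shorter route to the theorem.

Section~\ref{sec:prelim} collects two facts on distances and fixes the
control setting. Sections~\ref{sec:problem} and~\ref{sec:main} recall
the problem, the controller and the theorem. Section~\ref{sec:analysis}
proves the theorem from one lemma, which is established in the Appendix.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm. For nonempty
$S,S'\subseteq\R^{n_p}$, we set $\dist(p,S):=\inf_{z\in S}\|p-z\|$ and
$\dH(S,S'):=\max\{\sup_{z\in S}\dist(z,S'),\sup_{z\in S'}\dist(z,S)\}$.
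Interiors and boundaries are taken in $\R^{n_p}$. Continuously
differentiable functions are called $C^1$, and $\mathbf 1$ denotes an
indicator. For $\tau>0$, the window
$\chi_\tau(s):=\sin^2(\pi s/\tau)\mathbf 1_{[0,\tau]}(s)$ is $C^1$ on
$\R$, positive on $(0,\tau)$, and zero elsewhere.

\section{Preliminaries}\label{sec:prelim}

\subsection{Preliminaries on Distance Functions}
For points $p,p'$ and nonempty sets $S,S'$, the triangle inequality
gives
\begin{equation}\label{eq:triangle}
  |\dist(p,S)-\dist(p',S')|\le\|p-p'\|+\dH(S,S').
\end{equation}
If $S$ is closed and nonempty, then
\begin{equation}\label{eq:outside}
  p\notin\interior S\implies\dist(p,S)=\dist(p,\partial S),
\end{equation}
because $\partial S\subseteq S$ and every segment from such a point $p$
to $S$ meets $\partial S$.

\subsection{Preliminaries on Control Barrier Functions}
We work with the system
\begin{equation}\label{eq:plant}
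  \dot x=f(x)+g(x)u,\qquad x\in\cX\subseteq\R^n,\quad
  u\in\cU\subset\R^m,
\end{equation}
with $f,g$ locally Lipschitz and $\cU$ nonempty, compact and convex.
Trajectories are locally absolutely continuous and satisfy
\eqref{eq:plant} almost everywhere, which includes classical solutions.
A $C^1$ function $H$ on $[0,\infty)\times\cX$ defines the certified sets
\[
  \cC(t):=\{x\in\cX: H(t,x)\ge0\}.
\]
A CBF-based controller keeps the state in $\cC(t)$ by imposing
$\dot H\ge-\gamma H$ along trajectories, for some $\gamma>0$.

\section{Problem Formulation:\\ Clearance from Sampled Moving Obstacles}
\label{sec:problem}

The setting is that of~\cite{zdn}. A twice continuously differentiable
map $P:\cX\to\cW\subseteq\R^{n_p}$ gives the workspace point to be
protected. At time $t\ge0$, the obstacles form a closed set
$\cO(t)\subset\cW$ whose boundary $\partial\cO(t)$ is nonempty and
compact.

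\begin{assumption}[Bounded Speed]\label{ass:motion}
For known $\bar v_o,\bar v_\partial\ge0$ and all $0\le s\le t$,
\[
  \dH(\cO(t),\cO(s))\le\bar v_o(t-s),\qquad
  \dH(\partial\cO(t),\partial\cO(s))\le\bar v_\partial(t-s).
\]
\end{assumption}

Scans arrive at the times $t_k=kT$, $k=0,1,\dots$, where $T>0$. Scan $k$
is a set $X_k=\{p_1^k,\dots,p_{N_k}^k\}\subset\partial\cO(t_k)$ of
$N_k\ge1$ distinct points.

\begin{assumption}[Boundary Coverage]\label{ass:coverage}
Each scan comes with a number $\delta_k>0$ such that
$\dH(X_k,\partial\cO(t_k))\le\delta_k$.
\end{assumption}

For a margin $d>0$, the physically safe states are
\[
  \cS_d(t):=\{x\in\cX:\dist(P(x),\partial\cO(t))\ge d,\
  P(x)\notin\interior\cO(t)\}.
\]

\begin{problem}\label{prob}
From the scans and a nominal policy $\unom$, build a $C^1$ function $H$
and a feedback such that $\dist(P(x),\partial\cO(t))\ge d$ on $\cC(t)$,
and trajectories starting in $\cC(0)$ remain in $\cC(t)$.
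\end{problem}

\section{The GP-CBF Controller:\\ Construction and Safety Guarantee}
\label{sec:main}

Algorithm~\ref{alg} recalls the solution of Problem~\ref{prob} given
in~\cite{zdn}. For an integer $M$, each scan is stored for the time
$\tau_M:=(M+1)T$. We abbreviate
\begin{equation}\label{eq:R}
  q_i^k(p):=\|p-p_i^k\|^2,\qquad
  R_k:=d+\bar v_\partial\tau_M+\delta_k .
\end{equation}
The GP has prior mean $m_0>0$ and amplitude
$A=(m_0-y_{\mathrm{obs}})\sigma_f^2/(\sigma_f^2+\sigma_n^2)$, where
$y_{\mathrm{obs}}<0$ is the label of the observations and
$\sigma_f^2,\sigma_n^2$ are the signal and noise variances. The function
\eqref{eq:mu} is a GP posterior mean~\cite[Prop.~1]{zdn}, but the
theorem depends only on its formula.

\begin{algorithm}[H]
\caption{GP-CBF controller of~\cite{zdn}}\label{alg}
\begin{algorithmic}[1]
\State For each scan $k$, set $w_i^k(p_j^k)=\mathbf 1_{i=j}$ and, for
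$p\notin X_k$,
\begin{equation}\label{eq:w}
  w_i^k(p)=\frac{q_i^k(p)^{-\nu}e^{-\beta_kq_i^k(p)}}
  {\sum_{j=1}^{N_k}q_j^k(p)^{-\nu}e^{-\beta_kq_j^k(p)}}.
\end{equation}
\State Form the barrier of scan $k$,
\begin{equation}\label{eq:mu}
  \mu_k(p)=m_0-A\sum_{i=1}^{N_k}w_i^k(p)\,e^{-q_i^k(p)/(2\ell_k^2)},
  \qquad
  \ell_k^2=\frac{R_k^2+(\log N_k)/\beta_k}{2\log(A/m_0)}.
\end{equation}
\State With $\cI(t)=\{k:0\le t-t_k\le\tau_M\}$ and the initialization
$\vartheta_0(0)=1$, blend the active scans,
\begin{equation}\label{eq:H}
  H(t,x)=\frac1{m_0}\sum_{k\in\cI(t)}\vartheta_k(t)\mu_k(P(x)),\qquad
  \vartheta_k(t)=\frac{\chi_{\tau_M}(t-t_k)}
  {\sum_{j\in\cI(t)}\chi_{\tau_M}(t-t_j)}\quad(t>0).
\end{equation}
\State Apply the input
\begin{equation}\label{eq:qp}
\begin{aligned}
  \usafe(t,x)={}&\arg\min_{u\in\cU}\ \tfrac12\|u-\unom(t,x)\|^2\\
  &\text{s.t.}\quad
  \partial_tH+\nabla_xH^\top(f(x)+g(x)u)\ge-\gamma H .
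\end{aligned}
\end{equation}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{Zarabini, Di Gregorio and Notarstefano~\cite[Thm.~1]{zdn}}]
\label{thm:main}
Under Assumptions~\ref{ass:motion} and~\ref{ass:coverage}, let $H$ be
given by Algorithm~\ref{alg} with $d>0$, $A>m_0$, $\beta_k>0$,
$\nu>\frac12$, $M\ge1$ and $\gamma>0$. Suppose that the QP~\eqref{eq:qp}
is feasible for all $t\ge0$, and that system~\eqref{eq:plant} under
$\usafe$ has a unique, forward-complete trajectory from each
$x(0)\in\cC(0)$.
\begin{enumerate}
\item \textbf{Geometric Certification:} $H$ is $C^1$ and, for all
$t\ge0$ and $x\in\cX$,
\begin{equation}\label{eq:cert}
  H(t,x)\ge0\implies\dist(P(x),\partial\cO(t))\ge d .
\end{equation}
\item \textbf{Forward Invariance:} Each closed-loop trajectory with
$x(0)\in\cC(0)$ satisfies
\begin{equation}\label{eq:inv}
  H(t,x(t))\ge e^{-\gamma t}H(0,x(0))\ge0\qquad\text{for all }t\ge0,
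\end{equation}
and so remains in $\cC(t)$. If moreover $P(x(0))\notin\interior\cO(0)$,
then $x(t)\in\cS_d(t)$ for all $t\ge0$.\oprocend
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}.

\section{Theoretical Analysis}\label{sec:analysis}

Section~\ref{sec:single} shows that the barrier of a scan is negative
near its point cloud. Section~\ref{sec:proof} deduces the theorem.

\subsection{Sign of a Single-Scan Barrier}\label{sec:single}

We fix one scan and drop the index $k$.

\begin{lemma}[Single-Scan Certificate]\label{lem:sign}
Let $X$ consist of $N\ge1$ distinct points, and let $\mu$ be defined by
\eqref{eq:w}--\eqref{eq:mu} with $R>0$, $A>m_0>0$, $\beta>0$ and
$\nu>\frac12$. Then $\mu$ is $C^1$ on $\R^{n_p}$, and $\mu(p)<0$
whenever $\dist(p,X)<R$.\oprocend
\end{lemma}

The proof is in the Appendix. It writes $\mu(p)/m_0$ as
$F(0)-F(1/(2\ell^2))$ for a convex function $F$, and checks that
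$F(-\beta)<F(0)$. A convex function that has risen between $-\beta$ and
$0$ keeps rising, so $\mu(p)<0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\emph{Regularity.}
The windows of inactive scans vanish, so the sums in \eqref{eq:H} may be
taken over all scans. By Lemma~\ref{lem:sign}, $H$ is then a quotient of
locally finite sums of $C^1$ functions. The denominator is positive for
$t>0$, since $\tau_M>T$ makes the intervals $(t_k,t_k+\tau_M)$ cover
$(0,\infty)$. For $0\le t<T$ we have $H(t,x)=\mu_0(P(x))/m_0$, so $H$ is
$C^1$ at $t=0$ as well.

\emph{Certification.}
Let $p=P(x)$ satisfy $\dist(p,\partial\cO(t))<d$. For each $k\in\cI(t)$,
inequality \eqref{eq:triangle} and the two assumptions give
\[
  \dist(p,X_k)\le\dist(p,\partial\cO(t))
  +\bar v_\partial(t-t_k)+\delta_k<R_k ,
\]
so $\mu_k(p)<0$ by Lemma~\ref{lem:sign}. Thus $m_0H(t,x)$ is a convex
combination of negative numbers, which proves \eqref{eq:cert}.

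\emph{Invariance.}
Along a closed-loop trajectory, $e^{\gamma t}H(t,x(t))$ is locally
absolutely continuous. By the constraint in \eqref{eq:qp}, its
derivative $e^{\gamma t}(\dot H+\gamma H)$ is nonnegative almost
everywhere. It is therefore nondecreasing, which gives \eqref{eq:inv}.

Finally, the function $r(t):=\dist(P(x(t)),\cO(t))$ is continuous, by
\eqref{eq:triangle} and Assumption~\ref{ass:motion}. It is zero when
$P(x(t))\in\interior\cO(t)$. Otherwise it is at least $d$, by
\eqref{eq:outside}, \eqref{eq:cert} and \eqref{eq:inv}. Hence $r$ takes
no value in $(0,d)$. If $P(x(0))\notin\interior\cO(0)$, then
$r(0)\ge d$, and the intermediate value theorem gives $r(t)\ge d$ for
all $t\ge0$. This means that $x(t)\in\cS_d(t)$.\oprocend

\section{Conclusions}

We gave a short proof of the safety theorem of~\cite{zdn}, with its
hypotheses and its calibration unchanged. The distance certificate
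follows from a termwise bound on the weights and the convexity of a sum
of exponentials. Neither the entropy of the weights nor an estimate of
the mean squared distance is needed. As in~\cite{zdn}, feasibility of
the QP and well-posedness of the closed loop remain assumptions, and
they are used only for forward invariance.

\appendix[Proof of Lemma~\ref{lem:sign}]

Put $a_i:=\prod_{j\ne i}q_j^{\nu}$, with $a_1:=1$ if $N=1$. Each factor
$\|p-p_j\|^{2\nu}$ is $C^1$ because $2\nu>1$. Given $p$, let $\star$ be
the index of a nearest point of $X$. The product $a_\star$ omits the
smallest factor, and no other factor vanishes since the points are
distinct. Hence $a_i\le a_\star$ and $a_\star>0$. Multiplying the
numerator and denominator of \eqref{eq:w} by $\prod_jq_j^\nu$ gives
\begin{equation}\label{eq:product}
  w_i=\frac{a_ie^{-\beta q_i}}{\sum_ja_je^{-\beta q_j}}
  \le e^{\beta(q_\star-q_i)} .
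\end{equation}
The equality also holds on $X$, where $a_i=0$ for $i\ne\star$. The
denominator is at least $a_\star e^{-\beta q_\star}>0$. This proves the
inequality, and shows that the weights and $\mu$ are $C^1$.

Now fix $p$ with $q_\star<R^2$, let $\rho:=R^2+(\log N)/\beta$, and
define
\[
  F(s):=\sum_{i=1}^Nw_i\,e^{s(\rho-q_i)},\qquad s\in\R .
\]
This function is convex, $F(0)=1$, and \eqref{eq:product} gives
\[
  F(-\beta)=\sum_{i=1}^Nw_i\,e^{\beta(q_i-\rho)}
  \le Ne^{\beta(q_\star-\rho)}=e^{\beta(q_\star-R^2)}<1 .
\]
Thus $F(s)>1$ for every $s>0$, since otherwise the chord from $-\beta$
to $s$ would pass strictly below $F(0)$. The choice of $\ell$ in
\eqref{eq:mu} says that $A=m_0e^{\rho/(2\ell^2)}$. Therefore
$\mu(p)=m_0\bigl(1-F(1/(2\ell^2))\bigr)<0$.\oprocend

\end{document}
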